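\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ran}{Ran}
\allowdisplaybreaks

\begin{document}

\title{\bf A Folk Theorem and a Sharp Two-Period Loss for Mixed Equilibrium
Solutions of Multi-Period Mean-Variance Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} A mixed equilibrium solution, in the sense of Ni, Li, Zhang and
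Krstic, has a pure-feedback-strategy part that may be chosen freely. This note asks
which portfolios become time-consistent as that part varies. We consider unconstrained
$N$-period mean-variance selection with independent returns, positive interest,
finite nonzero Sharpe ratios, and trade-off parameter $\mu_1x+\mu_2$ with
$\mu_1,\mu_2>0$. Almost every feedback part sustains exactly one control. However,
there is a single feedback part under which \emph{every} admissible control on the
first $N-2$ periods extends to a strict equilibrium, and all such feedback parts are
identified. We then fix a nonnegative initial wealth and a time interval with constant
interest rate and Sharpe ratio, and let the number $N$ of trading dates grow. The best
mixed equilibrium misses the pre-committed optimal cost by $K/N+O(N^{-2})$, with $K>0$
explicit. The gap does not tend to zero for the open-loop and linear feedback
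equilibria, nor for any mixed equilibria if the interest rate is zero.

\section{Introduction}

Ni, Li, Zhang and Krstic introduced the mixed equilibrium solution for
time-inconsistent linear-quadratic control in \cite{NLZK1}, and applied it to
portfolio selection in \cite{NLZK2}. Such a solution is a pair $(\Phi,v)$. After a
deviation, the later decisions react to the changed wealth through the gain $\Phi$,
while the process $v$ stays as it was. The open-loop equilibrium control and the linear
feedback equilibrium strategy correspond to two particular gains. In the example of
\cite{NLZK2}, ten more gains are drawn at random, and each of them yields an
equilibrium. This leads to the question of this note: \emph{which portfolios are
obtained as $\Phi$ varies, and how good is the best of them?}

We use the market of \cite{NLZK2}, with $N\geq3$ periods, a riskless asset and $m$
risky assets. In period $k\in\T=\{0,\dots,N-1\}$ the riskless return is a number
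$s_k>1$, and the vector of excess returns of the risky assets is $O_k$. The $O_k$ are
independent and square integrable, with $b_k=\E O_k$ and $\Sigma_k=\Cov(O_k)$. Write
$\T_t=\{t,\dots,N-1\}$ and $\mathcal F_k=\sigma(O_0,\dots,O_{k-1})$. A subscript $k$
on $\E$, $\Var$ or $\Cov$ means conditioning on $\mathcal F_k$. An initial pair $(t,x)$
consists of $t\in\T$ and a square-integrable $\mathcal F_t$-measurable wealth $x$. An
(admissible) control is a sequence of square-integrable $\mathcal F_k$-measurable
vectors $u_k\in\R^m$, $k\in\T_t$.

\medskip
\textbf{Problem (MV).} Given $\mu_1,\mu_2>0$ and an initial pair $(t,x)$, minimize
\[
J(t,x;u)=\Var_t(X_N)-(\mu_1x+\mu_2)\E_tX_N
\]
subject to
\begin{equation}\label{wealth}
X_{k+1}=s_kX_k+O_k^Tu_k,\qquad X_t=x,\qquad k\in\T_t .
\end{equation}

The covariance matrices may be singular. Unless stated otherwise, we assume
\begin{equation}\label{A}
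0\neq b_k\in\Ran(\Sigma_k),\qquad k\in\T .
\end{equation}
This says that the maximal Sharpe ratio of each period is finite and nonzero. By
\cite{NLZK2}, the range condition is equivalent to the existence of an open-loop
equilibrium control for all initial pairs.

The pre-committed solution of Problem (MV) is due to Li and Ng \cite{LiNg}, who embedded
the problem into a family of quadratic tracking problems. We use their idea in
Section~\ref{sec:compare}. Equilibrium solutions go back to Strotz \cite{Strotz}. For
mean-variance criteria, feedback equilibria are studied in \cite{BC,BMZ} and open-loop
equilibria in \cite{HJZ1,HJZ2}; Wang \cite{Wang} treats both kinds by one variational
method for continuous-time linear-quadratic problems.

Several works try to reconcile equilibrium with pre-commitment. Cui, Li and Shi
\cite{CLS} and Ni, Si and Zhang \cite{NSZ} add a planner or a fictitious player, and
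penalize departures from that player's policy. B\"auerle and Ja\'skiewicz \cite{BJ}
recover Bellman's principle by taking the law of the wealth as the state. These
approaches change the cost functional or the state space. For mixed equilibria, the
closest works are \cite{NLZK1,NLZK2}, which construct an equilibrium from a given $\Phi$
when certain difference equations are solvable. To our knowledge, neither the range of
the resulting portfolios nor their best cost has been determined. With Problem (MV) and
the solution concept unchanged, we prove the following.

\begin{itemize}
\item[i)] Almost every $\Phi$ sustains a unique control (Theorem~\ref{thm:regular}).
On the other hand, exactly when $\Phi$ satisfies two explicit linear equations, every
control on the stages up to $N-3$ extends to a strict equilibrium
(Theorem~\ref{thm:folk}). Borrowing the term from repeated games, we call this a folk
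theorem.
\item[ii)] For each positive target, some $\Phi$ has a \emph{unique} equilibrium that
follows the Li--Ng policy with that target up to stage $N-3$ (Theorem~\ref{thm:LiNg}).
\item[iii)] For $x\geq0$, the best equilibrium cost at time $0$ lies between two explicit
numbers (Theorem~\ref{thm:bounds}). The upper one is the cost of pre-committing for $N-2$
periods, holding no risky asset for one period, and acting myopically in the last. Under
frequent trading with constant coefficients, this two-period loss is exact up to
$O(N^{-2})$ (Theorem~\ref{thm:sharp}). Both positive interest and large gains are needed
to approach the pre-committed cost (Theorem~\ref{thm:gap}).
\end{itemize}

Section~\ref{sec:def} recalls the solution concept and fixes notation.
Section~\ref{sec:char} describes the equilibrium controls, and Section~\ref{sec:compare}
compares their costs with the pre-committed one. Section~\ref{sec:example} returns to the
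example treated in \cite{LiNg,NLZK2}.

\section{Mixed equilibrium solutions}\label{sec:def}

A \emph{gain} is a deterministic sequence $\Phi=(\Phi_0,\dots,\Phi_{N-1})$ in $\R^m$. We
state the notion of \cite{NLZK1,NLZK2} in terms of the control that is actually applied.

\begin{definition}
Let $\Phi$ be a gain, let $u$ be a control for $(t,x)$ with wealth $X$, and put
$v_k=u_k-\Phi_kX_k$. A deviation at $k\in\T_t$ is a control $\tilde u$ for $(k,X_k)$,
with wealth $\tilde X$, such that $\tilde u_\ell=\Phi_\ell\tilde X_\ell+v_\ell$ for all
$\ell>k$. The pair $(\Phi,v)$ is a mixed equilibrium solution for $(t,x)$ if
\begin{equation}\label{def}
J(k,X_k;u|_{\T_k})\leq J(k,X_k;\tilde u)\quad\text{a.s.}
\end{equation}
for all $k\in\T_t$ and all deviations at $k$. In this case we say that $\Phi$
\emph{sustains} $u$. The equilibrium is \emph{strict} if almost sure equality in
\eqref{def} forces $\tilde X=X$.
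\end{definition}

Open-loop equilibrium controls are those sustained by $\Phi=0$. The linear feedback
equilibrium strategy constructed in \cite{NLZK2} is a mixed equilibrium solution with
deterministic $v$.

It is convenient to compound all amounts to time $N$. Let $\kappa_k=s_k\cdots s_{N-1}$,
$\kappa_N=1$, and
\[
Y_k=\kappa_kX_k,\quad w_k=\kappa_{k+1}u_k,\quad
\alpha_k=\frac{\mu_1}{2\kappa_k},\quad \beta=\frac{\mu_2}{2},\quad
\lambda_k=\alpha_kY_k+\beta,\quad \delta_k=\alpha_k-\alpha_{k-1}.
\]
Then $Y_{k+1}=Y_k+O_k^Tw_k$, and the cost at stage $k$ is
$\Var_k(Y_N)-2\lambda_k\E_kY_N$. Positive interest gives $0<\delta_k<\alpha_k$.

Under \eqref{A}, a position in $\ker\Sigma_k$ has zero excess return. We ignore such
positions, and take $w_k\in\Ran(\Sigma_k)$. Let $\rho_k=b_k^T\Sigma_k^\dagger b_k>0$, where
$\dagger$ denotes the Moore--Penrose inverse, and decompose
\[
w_k=\pi_k\Sigma_k^\dagger b_k+z_k,\qquad \pi_k=b_k^Tw_k/\rho_k,\qquad b_k^Tz_k=0 .
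\]
To a gain $\Phi$ we attach the numbers
\[
p_k=1+b_k^T\Phi_k/s_k,\qquad P_k=p_k\cdots p_{N-1},\qquad P_N=1 .
\]
Any real $p_k$ is obtained from $\Phi_k=s_k(p_k-1)\Sigma_k^\dagger b_k/\rho_k$. Finally, the
data of the last period are written without subscripts:
\[
\alpha=\alpha_{N-1},\quad \delta=\delta_{N-1},\quad \rho=\rho_{N-1},\quad
p=p_{N-1},\quad A=1+\rho\alpha .
\]

\section{Characterization of the sustained controls}\label{sec:char}

We begin with a form of the stationarity condition of \cite[Theorem 3.2]{NLZK1} in which
$\Phi$ enters only through the numbers $P_k$. The control is not assumed to be affine or
Markovian.

\begin{lemma}\label{lem:foc}
Let $D_k=\E_k\sum_{\ell=k}^{N-1}(P_{\ell+1}-P_\ell)\lambda_\ell$ and $D_N=0$. Even without
\eqref{A}, $\Phi$ sustains $u$ if and only if
\begin{equation}\label{foc}
P_{k+1}\Cov_k(Y_N,O_k)=\E_k\big[O_k(P_{k+1}\lambda_k+D_{k+1})\big]
\end{equation}
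holds for every $k\in\T_t$. Under \eqref{A}, every mixed equilibrium solution is strict.
\end{lemma}

\begin{proof}
Let $R_k=\prod_{\ell=k}^{N-1}(1+O_\ell^T\Phi_\ell/s_\ell)$ and $R_N=1$. Then $R_k$ is square
integrable, independent of $\mathcal F_k$, and has mean $P_k$. A deviation at $k$ with
$\xi=\kappa_{k+1}(\tilde u_k-u_k)$ changes $Y_N$ by $\xi^TO_kR_{k+1}$. It therefore changes
the cost by
\[
2\xi^T\big[\Cov_k(Y_N,O_kR_{k+1})-P_{k+1}\lambda_kb_k\big]+\Var_k(\xi^TO_kR_{k+1}).
\]
So \eqref{def} holds at $k$ if and only if
\begin{equation}\label{foc0}
\Cov_k(Y_N,O_kR_{k+1})=P_{k+1}\lambda_kb_k .
\end{equation}
The variance term is at least $\E(R_{k+1}^2)\,\xi^T\Sigma_k\xi$. Under \eqref{A}, an almost
surely constant $O_\ell^T\Phi_\ell$ is zero. Thus every factor of $R_{k+1}$ has a positive
second moment, and strictness follows.

We now argue backwards in $k$. Suppose that $\Cov_{k+1}(Y_N,R_{k+1})=-D_{k+1}$, which is true
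for $k=N-1$. Conditioning on $\mathcal F_{k+1}$ gives
\[
\Cov_k(Y_N,O_kR_{k+1})=-\E_k(O_kD_{k+1})+P_{k+1}\Cov_k(Y_N,O_k),
\]
so \eqref{foc0} and \eqref{foc} are equivalent at $k$. If they hold, then
$R_k=R_{k+1}+s_k^{-1}\Phi_k^TO_kR_{k+1}$ yields
\[
\Cov_k(Y_N,R_k)=-\E_kD_{k+1}+(p_k-1)P_{k+1}\lambda_k=-D_k .
\]
This continues the induction.
\end{proof}

Starting from $A_N=1$ and $c_N=d_N=0$, define backwards
\begin{equation}\label{rec1}
\left\{\begin{array}{l}
G_k=P_{k+1}A_{k+1}-c_{k+1},\qquad \Delta_k=G_k-\rho_kc_{k+1},\\[1mm]
H_k(y)=P_{k+1}(\alpha_ky+\beta)+c_{k+1}y+d_{k+1},
\end{array}\right.
\end{equation}
and, as long as $\Delta_k\neq0$,
\begin{equation}\label{rec2}
\left\{\begin{array}{l}
a_ky+g_k=H_k(y)/\Delta_k,\qquad A_k=(1+\rho_ka_k)A_{k+1},\\[1mm]
c_ky+d_k=G_k(a_ky+g_k)-P_k(\alpha_ky+\beta).
\end{array}\right.
\end{equation}
These are identities in $y\in\R$.

\begin{lemma}\label{lem:rec}
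Let $k\in\T_t$. Suppose that, at every stage $\ell>k$, $\Delta_\ell\neq0$ and \eqref{foc}
holds. Then \eqref{foc} at $k$ is equivalent to
\begin{equation}\label{stage}
\Delta_k\pi_k=H_k(Y_k),\qquad G_kz_k=0 .
\end{equation}
If \eqref{stage} holds and $\Delta_k\ne0$, then $\pi_k=a_kY_k+g_k$, $D_k=c_kY_k+d_k$, and
$\E_kY_N-A_kY_k$ is constant.
\end{lemma}

\begin{proof}
By backward induction, the formulas for $D_{k+1}$ and $\E_{k+1}Y_N$ hold. Then \eqref{foc}
reads
\[
P_{k+1}A_{k+1}\Sigma_kw_k=H_k(Y_k)b_k+c_{k+1}(\Sigma_k+b_kb_k^T)w_k,
\]
that is, $(\Delta_k\pi_k-H_k(Y_k))b_k+G_k\Sigma_kz_k=0$. Multiplying by
$(\Sigma_k^\dagger b_k)^T$ shows that the two terms vanish separately, which is
\eqref{stage}. The last assertion follows from $\E_kY_{k+1}=Y_k+\rho_k\pi_k$ and
\[
D_k=(P_{k+1}-P_k)\lambda_k+c_{k+1}(Y_k+\rho_k\pi_k)+d_{k+1}=G_k\pi_k-P_k\lambda_k .\qedhere
\]
\end{proof}

At the last stage, $G_{N-1}=\Delta_{N-1}=1$. Hence every sustained control satisfies
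\begin{equation}\label{last}
\pi_{N-1}=\alpha Y_{N-1}+\beta,\qquad z_{N-1}=0 .
\end{equation}
Moreover, $A_{N-1}=A$, $c_{N-1}=(1-p)\alpha$ and $d_{N-1}=(1-p)\beta$, so that
\begin{equation}\label{second}
\left\{\begin{array}{l}
G_{N-2}=pA+(p-1)\alpha,\qquad \Delta_{N-2}=pA+(1+\rho_{N-2})(p-1)\alpha,\\[1mm]
H_{N-2}(y)=(\alpha-p\delta)y+\beta .
\end{array}\right.
\end{equation}

Put $\Lambda_k=A_{k+1}+(1+\rho_k)\alpha_k$. Wherever the recursion is defined, substituting
$\Delta_ka_k=P_{k+1}\alpha_k+c_{k+1}$ gives
\begin{gather}
\Delta_k\big(1+(1+\rho_k)a_k\big)=P_{k+1}\Lambda_k,\qquad
\Delta_k(A_k+\alpha_k)=G_k\Lambda_k,\label{id1}\\
c_k=(1+\rho_ka_k)c_{k+1}+(1-p_k)P_{k+1}\alpha_k .\label{idc}
\end{gather}
The last line of \eqref{rec2} gives
\begin{equation}\label{id2}
H_{k-1}(y)=G_k(a_ky+g_k)-P_k\delta_ky .
\end{equation}
If also $\Delta_{k-1}\neq0$, then \eqref{id2} implies
$\Delta_{k-1}(a_kg_{k-1}-a_{k-1}g_k)=P_k\delta_kg_k$. Eliminating $P_k$ by \eqref{id1}, we
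obtain a relation in which the gain no longer appears:
\begin{equation}\label{inv}
\Lambda_{k-1}(a_kg_{k-1}-a_{k-1}g_k)=\delta_kg_k\big(1+(1+\rho_{k-1})a_{k-1}\big).
\end{equation}

\begin{theorem}\label{thm:regular}
For a gain $\Phi$, conditions i) and ii) are equivalent.
\begin{itemize}
\item[i)] For each initial pair, $\Phi$ sustains exactly one control.
\item[ii)] For each $k\in\T$, $\Delta_k\neq0$, and $G_k\neq0$ if
$\operatorname{rank}\Sigma_k\geq2$.
\end{itemize}
Call such a gain regular. Its control is $\pi_k=a_kY_k+g_k$, $z_k=0$, where
$(a_{N-1},g_{N-1})=(\alpha,\beta)$ and \eqref{inv} holds. Lebesgue-almost every gain is
regular, and almost every $(a_0,\dots,a_{N-2})\in\R^{N-1}$ arises from a regular gain.
\end{theorem}

\begin{proof}
If $\operatorname{rank}\Sigma_k=1$, then $z_k=0$ automatically. So ii) implies i) and the
form of the control, by Lemmas~\ref{lem:foc} and~\ref{lem:rec}. If ii) fails, let $k$ be the
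last stage at which it does. For the pair $(k,0)$, \eqref{stage} has either no solution or
infinitely many, and i) fails.

At $\Phi=0$, induction gives $c_k=d_k=0$, $G_k=\Delta_k=A_{k+1}>0$ and
$a_k=\alpha_k/A_{k+1}>0$. Hence $\Delta_k,G_k,a_k,\Lambda_k$ are nonzero rational functions
of $\Phi$, and also of $(P_1,\dots,P_{N-1})$. In particular, almost every gain is regular.
Next, $G_k,a_k,A_k$ involve only $P_{k+1},\dots,P_{N-1}$, and
\[
a_{k-1}=\frac{G_ka_k-\delta_kP_k}
{\big(A_k+(1+\rho_{k-1})\alpha_k\big)P_k-(1+\rho_{k-1})G_ka_k}.
\]
This is a M\"obius function of $P_k$ with determinant $-G_ka_k\Lambda_{k-1}\not\equiv0$.
Solving successively for $P_{N-1},\dots,P_1$ shows that
$(P_1,\dots,P_{N-1})\mapsto(a_0,\dots,a_{N-2})$ is birational over $\R$. Every vector
$(P_1,\dots,P_{N-1})$ with nonzero entries comes from a gain, so the last claim follows.
\end{proof}

Thus the success of the ten random draws in \cite{NLZK2} had probability one. The next
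result shows what can happen on the exceptional set.

\begin{theorem}\label{thm:folk}
For a gain $\Phi$, conditions i) and ii) are equivalent.
\begin{itemize}
\item[i)] For each initial pair $(t,x)$, every admissible $(u_t,\dots,u_{N-3})$ extends to a
control sustained by $\Phi$. (Nothing is prescribed if $t\geq N-2$.)
\item[ii)] $b_{N-2}^T\Phi_{N-2}=-s_{N-2}$ and $b_{N-1}^T\Phi_{N-1}=-s_{N-1}A/(A+\alpha)$.
\end{itemize}
Under these conditions and for $t\leq N-2$, $\Phi$ sustains a control if and only if
\eqref{last} holds and
\begin{equation}\label{folk}
\pi_{N-2}=-\frac{(\alpha-p\delta)Y_{N-2}+\beta}{pA\rho_{N-2}},\qquad
\text{where } p=\frac{\alpha}{A+\alpha}.
\end{equation}
All these equilibria are strict.
\end{theorem}

\begin{proof}
Condition ii) says that $p_{N-2}=0$ and $p=\alpha/(A+\alpha)$. Assume it. By \eqref{second},
$G_{N-2}=0$ and $\Delta_{N-2}=-pA\rho_{N-2}\neq0$. By Lemma~\ref{lem:rec}, condition
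\eqref{foc} at the last two stages is equivalent to \eqref{last} and \eqref{folk}. When these
hold,
\[
D_{N-2}=G_{N-2}\pi_{N-2}-P_{N-2}\lambda_{N-2}=0 .
\]
For $k\leq N-2$ we have $P_k=0$, and hence $D_k=\E_kD_{N-2}=0$. So both sides of \eqref{foc}
vanish for all $k\leq N-3$, whatever $u_t,\dots,u_{N-3}$ are. Lemma~\ref{lem:foc} now gives
i) and the final assertions.

Conversely, assume i). For the pair $(N-2,0)$, \eqref{stage} gives
$\Delta_{N-2}\pi_{N-2}=\beta$. Therefore $\Delta_{N-2}\neq0$ and
$g_{N-2}=\beta/\Delta_{N-2}\neq0$. Now prescribe $u_{N-3}=0$ for the pairs $(N-3,x)$,
$x\in\R$. Then \eqref{stage} gives $H_{N-3}\equiv0$. The constant term of \eqref{id2} yields
$G_{N-2}=0$, that is, $p=\alpha/(A+\alpha)$. Its linear term then yields
$P_{N-2}\delta_{N-2}=0$, and so $p_{N-2}=0$.
\end{proof}

\begin{remark}\upshape
The prescribed positions may be nonlinear and path-dependent, and the same $\Phi$ serves all of
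them and all initial pairs. Under this $\Phi$, the last two trades turn any earlier deviation
into a noise that has mean zero and is uncorrelated with the terminal wealth. Such a noise
only adds variance.

The number two cannot be reduced. Any gain that sustains a control for all initial pairs has
$\Delta_{N-2}\neq0$, so it determines $\pi_{N-2}$ from the wealth. The assumption $\mu_1>0$ is
also needed. If $\mu_1=0$, then \eqref{foc} becomes $P_{k+1}\Cov_k(Y_N,O_k)=\beta b_k$, and
the only possible control is $w_k=\beta\Sigma_k^\dagger b_k/P_{k+1}$.
\end{remark}

The \emph{Li--Ng policy with target $\gamma$} is
\begin{equation}\label{LN}
\pi_k=\frac{\gamma-Y_k}{1+\rho_k},\qquad z_k=0 .
\end{equation}
Up to stage $N-3$, Theorem~\ref{thm:folk} sustains it along with everything else. It does so
at the price of the trade \eqref{folk}, which is large when $\rho_{N-2}$ is small. A different
gain avoids both the multiplicity and this trade.

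\begin{theorem}\label{thm:LiNg}
Let $\gamma>0$, and let $\Phi$ satisfy $p_{N-2}=0$ and $p=(\alpha+\beta/\gamma)/\delta$. Then
$\Phi$ is regular. For each initial pair, its unique equilibrium control is given by
\eqref{LN} for $k\leq N-3$, by \eqref{last} for $k=N-1$, and by
\[
\pi_{N-2}=\theta\,\frac{\gamma-Y_{N-2}}{1+\rho_{N-2}},\qquad z_{N-2}=0,
\]
where $\theta\in(0,1)$ is a constant.
\end{theorem}

\begin{proof}
We have $(p-1)\alpha>p\delta-\alpha=\beta/\gamma$. So \eqref{second} gives $G_{N-2}>0$,
$\Delta_{N-2}>(1+\rho_{N-2})\beta/\gamma$ and $H_{N-2}(y)=(\beta/\gamma)(\gamma-y)$. This is
the claim at $N-2$, with $\theta=(1+\rho_{N-2})\beta/(\gamma\Delta_{N-2})$.

For $k\leq N-2$ we have $P_k=0$, and thus $c_ky+d_k=G_k(a_ky+g_k)$. For $k=N-2$, this is a
nonzero multiple of $y-\gamma$. Let $k\leq N-3$, and suppose that the same holds at $k+1$.
Then $c_{k+1}\neq0$ and
\[
G_k=-c_{k+1},\qquad \Delta_k=-(1+\rho_k)c_{k+1},\qquad H_k(y)=c_{k+1}(y-\gamma).
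\]
This gives \eqref{LN}, and $c_ky+d_k$ is again a nonzero multiple of $y-\gamma$.
Theorem~\ref{thm:regular} completes the proof.
\end{proof}

Lemma~\ref{lem:foc} also settles existence when \eqref{A} is dropped. In contrast with the
open-loop case, the range condition is needed in one period only.

\begin{proposition}
Replace \eqref{A} by $b_{N-1}\neq0$. There is a gain that sustains a control for every
initial pair if and only if $b_{N-1}\in\Ran(\Sigma_{N-1})$.
\end{proposition}

\begin{proof}
At the last stage, \eqref{foc} is $\Sigma_{N-1}w_{N-1}=\lambda_{N-1}b_{N-1}$. The pair
$(N-1,0)$ shows necessity. Conversely, the range condition makes this equation solvable.
Choose $\Phi$ with $p=0$. For $k\leq N-2$, \eqref{foc} becomes $\E_k(O_k\lambda_{N-1})=0$. Let
$M_k=\Sigma_k+b_kb_k^T$, whose range contains $b_k$, and take
$w_k=-(Y_k+\beta/\alpha)M_k^\dagger b_k$. Then
\[
\lambda_{N-1}=(\alpha Y_k+\beta)\prod_{\ell=k}^{N-2}(1-O_\ell^TM_\ell^\dagger b_\ell).
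\]
The claim follows from independence and $\E[O_k(1-O_k^TM_k^\dagger b_k)]=0$.
\end{proof}

\section{Comparison with the pre-committed solution}\label{sec:compare}

Fix the initial pair $(0,x)$ with $x\geq0$, and write $J(u)=J(0,x;u)$. Let $J^{\rm pre}$ be
the infimum of $J$ over all controls. Let $J^{\rm mix}$ be its infimum over the controls
sustained by some gain, regular or not. Put
\begin{gather*}
y_0=\kappa_0x,\qquad \lambda=\tfrac12(\mu_1x+\mu_2),\qquad \nu=\alpha y_0+\beta,\qquad
\Pi_n=\prod_{k<n}(1+\rho_k),\\
q=A^2+\rho\alpha^2,\qquad h=\lambda A-\rho\alpha\nu,\qquad
J_*=\rho\nu(\nu-2\lambda)-2\lambda y_0 .
\end{gather*}

For a control and a target $\gamma\in\R$, let
\[
\omega_k=\E(Y_k-\gamma)^2,\qquad
\eta_k=\E\big[(1+\rho_k)\pi_k+Y_k-\gamma\big]^2+(1+\rho_k^{-1})\E(z_k^T\Sigma_kz_k).
\]
Thus $\eta_k$ measures the distance from \eqref{LN}. Completing the square in
\[
\E_k(Y_{k+1}-\gamma)^2=(Y_k-\gamma)^2+2\rho_k\pi_k(Y_k-\gamma)+\rho_k(1+\rho_k)\pi_k^2
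+z_k^T\Sigma_kz_k
\]
gives
\begin{equation}\label{track}
(1+\rho_k)\omega_{k+1}=\omega_k+\rho_k\eta_k,\qquad
\Pi_n\omega_n=\omega_0+\sum_{k<n}\rho_k\Pi_k\eta_k .
\end{equation}
Since $J(u)=\min_\gamma(\omega_N-2\lambda\gamma+\lambda^2)$, this recovers the value of
\cite{LiNg},
\[
J^{\rm pre}=-2\lambda y_0-\lambda^2(\Pi_N-1).
\]

We need the same embedding for controls that satisfy \eqref{last}. For such a control, let
$\xi=Y_{N-1}-y_0$. Then $\E_{N-1}Y_N=y_0+\rho\nu+A\xi$ and
$\Var_{N-1}(Y_N)=\rho(\nu+\alpha\xi)^2$, whence
\[
J(u)=J_*+q\,\E\xi^2-A^2(\E\xi)^2-2h\,\E\xi .
\]
Define $\psi(\gamma)=J_*+A^{-2}\big(q(\gamma-y_0)-h\big)^2-q(\gamma-y_0)^2$. Then
\[
q\,\omega_{N-1}+\psi(\gamma)-J(u)=A^{-2}\big(q(\gamma-y_0)-h-A^2\E\xi\big)^2,
\]
and therefore
\begin{equation}\label{embed}
J(u)=\min_{\gamma\in\R}\big\{q\,\omega_{N-1}+\psi(\gamma)\big\}.
\end{equation}
For $\Pi\geq1$, the quadratic $f_\Pi(\gamma)=q(\gamma-y_0)^2/\Pi+\psi(\gamma)$ has leading
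coefficient $q(\Pi^{-1}+\rho\alpha^2A^{-2})\geq\Pi^{-1}$. Its minimizer and its minimum are
\begin{equation}\label{W}
\Gamma(\Pi)=y_0+\frac{h\Pi}{A^2+\rho\alpha^2\Pi},\qquad
W(\Pi)=J_*-\frac{h^2(\Pi-1)}{A^2+\rho\alpha^2\Pi}.
\end{equation}
By \eqref{track} and \eqref{embed}, $W(\Pi_{N-1})$ is the least cost subject to \eqref{last}.
Likewise, $W(\Pi_{N-2})$ is the least cost subject to \eqref{last} and $u_{N-2}=0$.

\begin{theorem}\label{thm:bounds}
For $x\geq0$,
\[
W(\Pi_{N-1})\leq J^{\rm mix}\leq W(\Pi_{N-2}).
\]
Moreover, some regular gain sustains a control of cost at most $W(\Pi_{N-2})$.
\end{theorem}

\begin{proof}
The lower bound holds because every sustained control satisfies \eqref{last}. For the upper
bound, let $\Pi=\Pi_{N-2}$. Since $y_0\geq0$ and $\lambda\geq\beta$,
\[
\gamma=\Gamma(\Pi)=\frac{A^2y_0+\Pi\big(\lambda+\rho\alpha(\lambda-\beta)\big)}
{A^2+\rho\alpha^2\Pi}>0 .
\]
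Take the control of Theorem~\ref{thm:LiNg} with this target. It has $\eta_k=0$ for
$k\leq N-3$, and $\eta_{N-2}=(1-\theta)^2\omega_{N-2}$. By \eqref{track},
$\omega_{N-1}\leq\omega_{N-2}=\omega_0/\Pi$. Now \eqref{embed} gives
$J(u)\leq f_\Pi(\gamma)=W(\Pi)$.
\end{proof}

\begin{remark}\upshape
In \cite{NLZK1,NLZK2}, the gain is required not to depend on $x$. Each regular gain is one
fixed sequence that gives an equilibrium for all initial pairs, so it meets this requirement.
Which regular gain is selected in Theorem~\ref{thm:bounds} does depend on the wealth at which
the costs are compared.
\end{remark}

We now divide a fixed time interval into $N$ periods. That is, we fix $x\geq0$, $\mu_1$ and
$\mu_2$, and consider markets with
\begin{equation}\label{HF}
s_k=e^{r/N},\qquad \rho_k=\vartheta/N,\qquad k\in\T,
\end{equation}
where $\vartheta>0$ and $r\geq0$ are fixed. Apart from \eqref{A} and \eqref{HF}, the laws of
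the returns are arbitrary and may vary with $N$. The case $r=0$ is included for comparison.
Lemmas~\ref{lem:foc} and~\ref{lem:rec}, and formulas \eqref{last}--\eqref{inv} and
\eqref{track}--\eqref{W}, hold for it without change. Below, $C$ denotes positive constants
independent of $N$ and $k$.

The two bounds of Theorem~\ref{thm:bounds} differ at order $1/N$. To decide between them, we
must also deal with gains that are not regular, whose controls need not be affine. The
following lemma does this.

\begin{lemma}\label{lem:near}
Assume \eqref{HF}. Along a sequence $N\to\infty$, let $u=u^N$ be sustained by some gain, with
$J(u)-J^{\rm pre}\to0$. Let $\gamma$ be the minimizer in \eqref{embed}, and let
$S=\sum_{k\leq N-2}\eta_k$. Then $\gamma\to\gamma_*=e^rx+\lambda e^\vartheta>0$, and
\begin{equation}\label{S}
S\leq CN\big(J(u)-W(\Pi_{N-1})\big)=o(N).
\end{equation}
For large $N$ and all $k\in\T$ with $k\geq N/2$, the numbers $\Delta_k,G_k,g_k$ are nonzero
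and $A_k>0$. Furthermore, $\Var(Y_k)\geq1/C$ for these $k$, and the vectors
$\zeta_k=(a_k,g_k)$ satisfy
\begin{equation}\label{close}
\big|(1+\rho)\zeta_k-(-1,\gamma)\big|^2\leq C\eta_k,\qquad N/2\leq k\leq N-2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{track} and \eqref{embed},
\[
J(u)=f_{\Pi_{N-1}}(\gamma)+\frac{q\rho}{\Pi_{N-1}}\sum_{k\leq N-2}\Pi_k\eta_k .
\]
From \eqref{W}, $W(\Pi_{N-1})-J^{\rm pre}\to0$ and $\Gamma(\Pi_{N-1})\to\gamma_*$. Since
$1\leq\Pi_k\leq e^\vartheta$, we obtain \eqref{S}. The uniform convexity of $f_{\Pi_{N-1}}$
gives $\gamma\to\gamma_*$. In particular, $\omega_0\to\lambda^2e^{2\vartheta}>0$.

By \eqref{track} and \eqref{S}, $\omega_k=\omega_0/\Pi_k+o(1)$ uniformly in $k\in\T$. The
means $n_k=\E(Y_k-\gamma)$ satisfy
\[
(1+\rho)n_{k+1}=n_k+\rho\,\E\big[(1+\rho)\pi_k+Y_k-\gamma\big].
\]
Hence $|\Pi_kn_k-n_0|\leq C\rho\sum_{j\le N-2}\sqrt{\eta_j}\leq C\sqrt{S/N}\to0$. As
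$n_0^2=\omega_0$, it follows that
\[
\Var(Y_k)=\omega_0(\Pi_k^{-1}-\Pi_k^{-2})+o(1)\geq1/C,\qquad k\geq N/2 .
\]
For these $k$, the quadratic form $(a,g)\mapsto\E(aY_k+g)^2$ has determinant
$\Var(Y_k)\geq1/C$ and bounded trace. Therefore
\begin{equation}\label{coercive}
a^2+g^2\leq C\,\E(aY_k+g)^2,\qquad a,g\in\R .
\end{equation}

The remaining claims are proved backwards. They hold at $N-1$. Let $N/2\leq k\leq N-2$, and
assume them at all later stages. Lemma~\ref{lem:rec} gives $\Delta_k\pi_k=H_k(Y_k)$, and
\eqref{id2} gives $H_k(0)=G_{k+1}g_{k+1}\neq0$. By \eqref{coercive}, $H_k(Y_k)$ is not almost
surely zero. Hence $\Delta_k\neq0$, $g_k\neq0$ and $\pi_k=a_kY_k+g_k$. Now \eqref{close}
follows from \eqref{coercive} and the definition of $\eta_k$. It implies
$|a_k|\leq1+C\sqrt S$. So $1+\rho a_k>0$ once $N$ exceeds a threshold that does not depend on
$k$. Thus $A_k>0$, and the second identity in \eqref{id1} gives $G_k\neq0$.
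\end{proof}

\begin{theorem}\label{thm:sharp}
Let $x\geq0$, and assume \eqref{HF} with $r>0$. Then, as $N\to\infty$,
\[
J^{\rm mix}=W(\Pi_{N-2})+O(N^{-2})=J^{\rm pre}+\frac KN+O(N^{-2}).
\]
Here, with $\bar\alpha=\mu_1/2$ and $\bar\nu=(\mu_1e^rx+\mu_2)/2$,
\[
K=\vartheta\Big[(\bar\nu-\lambda)^2+\lambda^2(2e^\vartheta-1)
+\bar\alpha\lambda(e^\vartheta-1)(2\bar\nu+\bar\alpha\lambda e^\vartheta)\Big]>0 .
\]
\end{theorem}

\begin{proof}
For each $N$, choose a sustained control with $J(u)\leq J^{\rm mix}+N^{-2}$. By
Theorem~\ref{thm:bounds} and \eqref{W}, $J(u)-W(\Pi_{N-1})\leq C/N$. So Lemma~\ref{lem:near}
applies, with $S\leq C$ and $|\zeta_k|\leq C$ for $k\geq N/2$.

\emph{Step 1: some period is almost idle.} Let $\angle$ denote the angle, in $[0,\pi/2]$,
between the lines spanned by two nonzero vectors. It satisfies the triangle inequality. For
$k-1\geq N/2$, we have $\Lambda_{k-1}\geq\alpha_0=\bar\alpha e^{-r}$, $\delta_k\leq C/N$ and
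$|g_k|\leq|\zeta_k|$. Thus \eqref{inv} gives
\begin{equation}\label{angle}
\sin\angle(\zeta_{k-1},\zeta_k)=\frac{|a_kg_{k-1}-a_{k-1}g_k|}{|\zeta_{k-1}|\,|\zeta_k|}
\leq\frac{C}{N|\zeta_{k-1}|}.
\end{equation}
Now $\zeta_{N-1}\to(\bar\alpha,\beta)$, and
$\varphi=\angle\big((\bar\alpha,\beta),(-1,\gamma_*)\big)$ is positive because
$\bar\alpha,\beta,\gamma_*>0$. For any fixed integer $M\geq1$, some $i\in[N-1-M,N-2]$ has
$\eta_i\leq S/M$. By \eqref{close}, we can fix $M$ so large that
$\angle(\zeta_i,\zeta_{N-1})\geq\varphi/2$ for all large $N$. Then
$\angle(\zeta_j,\zeta_{j+1})\geq\varphi/(2M)$ for some $j\in[i,N-2]$. By \eqref{angle},
$|\zeta_j|\leq C/N$.

\emph{Step 2: the cost of that period.} The second moments of $Y_j$ are bounded, so
$\E\pi_j^2\leq CN^{-2}$. Consequently,
\[
\eta_j\geq\omega_j-C/N\geq\omega_0/\Pi_j-C/N .
\]
Keeping only the term $k=j$ in \eqref{track} gives
$\Pi_{N-1}\omega_{N-1}\geq(1+\rho)\omega_0-CN^{-2}$. Hence
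\[
J(u)=q\,\omega_{N-1}+\psi(\gamma)\geq f_{\Pi_{N-2}}(\gamma)-CN^{-2}
\geq W(\Pi_{N-2})-CN^{-2}.
\]
Together with Theorem~\ref{thm:bounds}, this proves the first equality.

\emph{Step 3: the constant.} Since $h=\lambda+\rho\alpha(\lambda-\nu)$, expanding \eqref{W}
for bounded $\Pi$ gives
\[
W(\Pi)=-2\lambda y_0-\lambda^2(\Pi-1)
+\rho\big[\nu^2-2\lambda\nu+\alpha\lambda(\Pi-1)(2\nu+\alpha\lambda\Pi)\big]+O(\rho^2).
\]
It remains to insert $\Pi_N-\Pi_{N-2}=2\rho e^\vartheta+O(N^{-2})$ and
$(\alpha,\nu,\Pi_{N-2})=(\bar\alpha,\bar\nu,e^\vartheta)+O(N^{-1})$.
\end{proof}

The constant $K$ stays bounded as $r\downarrow0$. Nevertheless, the conclusion fails at
$r=0$. It also fails for the two classical equilibria.

\begin{theorem}\label{thm:gap}
Let $x\geq0$, assume \eqref{HF}, and for each $N$ let $(\Phi,v)$ be a mixed equilibrium
solution for $(0,x)$ with control $u^N$. Suppose that one of the following holds for all $N$:
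\begin{itemize}
\item[i)] $r=0$;
\item[ii)] $|b_k^T\Phi_k|\leq L/N$ for all $k$ and a fixed $L$, as for the open-loop
equilibrium control;
\item[iii)] $v$ is deterministic, as for the linear feedback equilibrium strategy.
\end{itemize}
Then $\liminf_{N\to\infty}\big(J(u^N)-J^{\rm pre}\big)>0$.
\end{theorem}

\begin{proof}
Otherwise Lemma~\ref{lem:near} applies along a subsequence. Fix $\varepsilon\in(0,1/2)$, and
let $I=\{k\in\T:k\geq(1-\varepsilon)N\}$. By \eqref{S} and \eqref{close}, for large $N$ there
is a $k\in I$ with $a_k<0<g_k$. The same estimates and the Cauchy--Schwarz inequality give
$\sum_{k\in I}(1+|a_k|)\leq3\varepsilon N$ for large $N$.

In case i), $\delta_k=0$. So \eqref{inv} gives $a_k/g_k=\alpha/\beta>0$ throughout $I$, a
contradiction.

In case ii), $|p_k-1|\leq L/N$. In case iii), $\rho\pi_k-(p_k-1)Y_k$ is deterministic and
$\Var(Y_k)>0$, so $p_k-1=\rho a_k$ on $I$. In both cases,
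\[
\sum_{k\in I}\big(|p_k-1|+\rho|a_k|\big)\leq C\varepsilon,
\]
with $C$ independent of $\varepsilon$. Hence $P_k=1+O(\varepsilon)$ and
$A_k=1+O(\varepsilon)$ on $I$, and \eqref{idc} gives $c_k=O(\varepsilon)$ there. By
\eqref{rec1} and \eqref{rec2}, $a_k=\alpha_k+O(\varepsilon)$ on $I$. Since
$\alpha_k\geq\mu_1e^{-r}/2$, all these $a_k$ are positive if $\varepsilon$ is small. This is
again a contradiction.
\end{proof}

\section{Returning to the example of \cite{LiNg}}\label{sec:example}

As in \cite{NLZK2}, take $N=4$, $x=\mu_1=\mu_2=1$, $s_k=1.04$, and
\[
b_k=\begin{bmatrix}0.122\\0.206\\0.188\end{bmatrix},\qquad
\Sigma_k=\begin{bmatrix}0.0146&0.0187&0.0145\\0.0187&0.0854&0.0104\\
0.0145&0.0104&0.0289\end{bmatrix}.
\]
Then $\chi=\Sigma_k^{-1}b_k=(0.948,1.538,5.476)^T$ and $\rho_k=1.462$. All computed figures
are rounded.

\medskip
\textbf{\underline{A random gain}}

The last gain drawn in \cite{NLZK2} has $p_3=0.879$. By \eqref{second}, the first entry of
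$u_2$ is $0.338X_2+0.337$, in agreement with the values printed there.

\medskip
\textbf{\underline{A gain that sustains arbitrary early trades}}

Take $\Phi_0=\Phi_1=0$ and
\[
\Phi_2=(-0.674,-1.094,-3.896)^T,\qquad \Phi_3=(-0.526,-0.853,-3.038)^T .
\]
These are the multiples of $\chi$ that satisfy Theorem~\ref{thm:folk}~ii). Their entries are
of the same order as the random ones of \cite{NLZK2}. Any admissible $u_0,u_1$, followed by
\[
u_2=-(0.90X_2+0.88)\chi,\qquad u_3=\tfrac12(X_3+1)\chi,
\]
form a strict mixed equilibrium.

\medskip
\textbf{\underline{A gain that implements the Li--Ng policy}}

The target in the proof of Theorem~\ref{thm:bounds} is $\gamma=2.341$. It is implemented by
$\Phi_2=-0.711\chi$ and $\Phi_3=26.0\chi$. The costs at time $0$ are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Open-loop equilibrium control & $2.17$\\
Linear feedback equilibrium strategy & $-4.43$\\
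Best mixed equilibrium solution & between $-5.40$ and $-4.73$\\
Pre-committed solution & $-38.08$\\
\hline
\end{tabular}
\end{center}
The second row is computed from \eqref{rec1}--\eqref{rec2} with
$p_k=1+\rho_ka_k$.\footnote{The resulting feedback gains differ from those printed in the
arXiv version of \cite{NLZK2}. For instance, the first entry at stage $2$ is $0.119$ rather
than $0.0333$. The difference equations of \cite{NLZK2} also give $0.119$.}
So a mixed equilibrium improves on both classical ones. It remains far from the pre-committed
solution here, because the two constrained periods make up half of the horizon and each has a
large Sharpe ratio.

\end{document}
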